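# Exact Step-Size Limits for Online Coordination of Distributed Energy Resources with Smoothed Incentives

Claude

*Autonomous unpublished manuscript*

***Abstract*—The LOOD algorithm of Fan, He, Zhou and Cui smooths its incentives before customers respond to them. This paper determines how much smoothing the feedback loop tolerates in the worst case over time-varying problems with strongly convex losses and small dual regularization. Let $\gamma$ be the step size times the price sensitivity of the devices. Let the filter be any fixed average with nonnegative, exponentially decaying weights and mean lag $m$. With linear inequality constraints, the exact threshold for tracking the optimal multipliers is $\gamma=2/(2m+1)$. If conic constraints are allowed, it is $2/(m+1)^2$, and one apparent-power limit attains it. With linear constraints and $m>0$, the threshold for forgetting the initial prices is strictly below the tracking threshold. For the first-order filter with coefficient $\phi$, it equals $2(1-\phi^2)/(1+\phi^2+\phi\sqrt{4+\phi^2})$. The guarantees include the thermal memory of air conditioners whose virtual-queue gain is below one.**

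***Index Terms*—Active distribution networks, online dual ascent, incentive filtering, virtual queues, absolute stability.**

## I. INTRODUCTION

Online dual methods let a network operator coordinate customer-owned distributed energy resources with one price update per time slot. Customers dislike rapidly changing prices, so the Lyapunov optimization-based online distributed (LOOD) algorithm of Fan *et al.* [1] passes its incentives through a first-order filter with coefficient $\phi$.

In [1], the step-size rule does not depend on $\phi$, and the filter only adds a term to the tracking error. The proof there treats the measured constraint value as the dual gradient at the unfiltered multiplier. Customers respond to the filtered one, so the filter is inside the feedback loop. We ask which filters this loop tolerates, and at which step sizes.

Several lines of work bear on the question. Refs. [2]–[4] bound the tracking error of unfiltered controllers. Low and Lapsley [5] and Magnússon *et al.* [6] allow averaged or delayed prices and give sufficient step sizes for a fixed problem.

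Without projection and regularization, first-order filtering turns dual ascent into the heavy-ball method. In terms of the normalized step size $\gamma$, Ghadimi *et al.* [7] then give convergence on a fixed problem for $\gamma<2$, whatever $\phi$ is. Sector conditions also cover changing objectives [8]. The circle-criterion bound of Ugrinovskii *et al.* [9] becomes $\gamma<2(1-\phi)/(1+\phi)$ as the strong convexity vanishes, and they leave constrained problems for future work. Conditions on a mean lag are classical for scalar delay equations [10].

For delayed stochastic gradients, step sizes inversely proportional to the delay $\tau$ suffice without constraints [11]. With convex constraints, Feyzmahdavian *et al.* [12] require $\gamma<1/(\tau+1)^2$. Li *et al.* [13] preserve unconstrained rates under delay by projecting in a different norm, which changes the algorithm. These results do not say what the ordinary projection costs when the problem varies arbitrarily in time.

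Our results concern strongly convex losses, a fixed averaging filter with exponentially decaying weights and mean lag $m$, and small regularization. The contributions are as follows.

(1) For linear inequality constraints, the tracking threshold is exactly $2/(2m+1)$. The bound of [9] thus survives projection, drift and changes of the active set. It also extends to every such filter and cannot be improved.

(2) For conic constraints, the threshold is exactly $2/(m+1)^2$. A quadratic dependence on the lag, as in [12], is therefore necessary in our worst-case model for the second-order cone and unnecessary for the orthant.

(3) Clipping the multipliers at zero is nonexpansive, yet for $m>0$ it strictly lowers the threshold for forgetting the initial prices. We compute that threshold exactly for the first-order filter.

(4) The guarantees hold with inverter air conditioners (IACs) and their virtual queues in the loop, provided that the queue gain is below one. Using the exact Lyapunov drift ensures this.

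Section II gives the model, and Section III gives two lemmas about the loop. Section IV states the thresholds. Section V works through examples, and Section VI concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $P_{\mathcal D}$ is the projection onto $\mathcal D$, and $[\cdot]_+$ is the coordinatewise positive part. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i=\sqrt{-1}$.

*Definitions:*

1) A *filter* is a sequence $k_j\ge0$, $j\ge0$, that sums to one and decays at least exponentially. We write $(k*d)_t=\sum_jk_jd_{t-j}$.

2) Its *mean lag* is $m=\sum_jjk_j$. Its tails $T_i=\sum_{j\ge i}k_j$ satisfy $T_0=1$ and $\sum_{i\ge1}T_i=m$.

3) The *first-order filter* has $k_j=(1-\phi)\phi^j$ and $m=\phi/(1-\phi)$. Moving windows and constant delays are also filters.

## II. SYSTEM MODELS

### A. Node Models

In slot $t$, device $i$ receives an incentive $\alpha_{i,t}$ and chooses $z_{i,t}$.

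*1) Memoryless devices.* Such a device minimizes $U_{i,t}(z)+\langle\alpha_{i,t},z\rangle$ over a nonempty compact convex set $\mathcal Z_{i,t}$. The loss $U_{i,t}$ is differentiable and $\sigma_i$-strongly convex. The loss and the set may change arbitrarily with $t$. Photovoltaic (PV) inverters are of this type.

*2) IACs.* We omit the device index. The temperature deviation $x_t$ and the power $z_t$ satisfy
$$x_{t+1}=\eta x_t+\xi_t-\Omega z_t,$$
where $0<\eta<1$, $\Omega>0$, and $\xi_t$ is exogenous. The virtual queue of [1] has the same increments as the temperature, so it equals $x_t$ plus a constant. The IAC chooses $z_t$ in a compact interval to minimize
$$\tfrac c2x_{t+1}^2+c(Kx_t+h)x_{t+1}+\alpha_tz_t. \tag{1}$$
Here $c>0$ and $h$ are constants, and $K\ge0$ is the *queue gain*. The response [1, (34)] has this form with $K=1/(cV)$, where $V$ is the Lyapunov weight.

**Assumption 1:** There is a fixed $r\in(0,1)$ such that every IAC has $\eta\le r$ and $K<r$.

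For an IAC we put
$$\sigma_i=c\,\Omega^2\,\frac{r-K}{r+\eta}. \tag{2}$$

**Remark 1:** Some restriction on $K$ is needed. While two identical IACs at one node are unsaturated, their temperature difference is multiplied by $-K$ in each slot, whatever the incentive is. The range [1, (35c)] has $V\le1/c$, hence $K\ge1$, so it lies outside Assumption 1.

There is a simple remedy. Keep the term $(x_{t+1}-x_t)^2/(2V)$ of the drift instead of bounding it by a constant. The local problem then has the form (1) with $K=0$ and with $c+1/V$ in place of $c$, for every $V>0$.

### B. Network Model

Let $g_t(z)=\sum_iA_{i,t}z_i-b_t\in\mathbb R^n$. Multipliers lie in a closed convex cone $\mathcal D$, and the network constraint requires $-g_t(z)$ to lie in the dual cone. The voltage and substation constraints of [1] give $\mathcal D=\mathbb R^n_+$. An apparent-power limit gives the second-order cone
$$\mathcal L=\{(a,v)\in\mathbb R\times\mathbb C:a\ge|v|\}.$$
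The price sensitivity of the devices is
$$L=\sup_t\lambda_{\max}\Big(\sum_iA_{i,t}A_{i,t}^{\mathsf T}/\sigma_i\Big).$$

Given a step size $\delta>0$ and a regularization coefficient $\varepsilon\in(0,1)$, put $\rho=1-\varepsilon$. The algorithm is
$$y_t=(k*d)_t,\qquad \alpha_{i,t}=A_{i,t}^{\mathsf T}y_t,\qquad d_{t+1}=P_{\mathcal D}\big(\rho d_t+\delta g_t(z_t)+\delta w_t\big), \tag{3}$$
where the measurement errors satisfy $\|w_t\|\le e$. For constant matrices, filtering multipliers is the same as filtering incentives. With the first-order filter, (3) is then [1, (32)].

An *instance* consists of the device data, the network data and the errors. A *run* starts from initial temperatures and a bounded history $(d_t)_{t\le0}$ in $\mathcal D$.

### C. Problem Formulation

The *ideal trajectory* solves the regularized problem exactly in every slot and carries its own temperatures forward. Its multiplier $p_t$ maximizes the slot's dual function minus $\varepsilon\|p\|^2/(2\delta)$ over $\mathcal D$. Equivalently,
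$$p_t=P_{\mathcal D}\big(\rho p_t+\delta g_t(z_t^*)\big), \tag{4}$$
where $z_t^*$ is the response to $p_t$. As in [1], the tracking error is measured against the drift and the measurement error:
$$\Delta=\sup_t\|p_{t+1}-p_t\|,\qquad E=\Delta+\delta e.$$

Fix the filter and a class of cones, and allow any number of devices and constraints.

- A number $\gamma>0$ is *tracking-safe* if, for every sufficiently small $\varepsilon$, there is a finite $C_\varepsilon$ with $\limsup_t\|d_t-p_t\|\le C_\varepsilon E$ for all runs of all instances with $\delta L\le\gamma$.
- It is *forgetting-safe* if, for every sufficiently small $\varepsilon$, any two runs of any such instance satisfy $\|d_t-\bar d_t\|\to0$.

The thresholds $\Gamma_{\rm tr}$ and $\Gamma_{\rm fg}$ are the suprema of the safe values. We make no claim about $\gamma$ exactly at a threshold.

## III. PROPERTIES OF THE FILTERED LOOP

### A. Dissipativity of the Devices

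The guarantees use the devices only through the next inequality. Passivity has been used in a related way for building control [14].

**Lemma 1:** Let $z_t,\bar z_t$ be the responses to two sequences $y_t,\bar y_t$, and put $f_t=-\delta\big(g_t(z_t)-g_t(\bar z_t)\big)$. If Assumption 1 holds and $\delta L\le\gamma$, there are numbers $W_t\ge0$ with
$$W_{t+1}\le r^2W_t+\langle f_t,y_t-\bar y_t\rangle-\|f_t\|^2/\gamma. \tag{5}$$

*Proof:* See Appendix A.

### B. Realization of Prescribed Runs

For the converse results, we choose the trajectories first and then fit a device to them. Goujaud *et al.* [15] use this approach, with circular orbits, for the heavy-ball method.

**Lemma 2:** Let $A$ have orthonormal columns. Let $d_t,\bar d_t\in\mathcal D$, $a_t\in\mathbb R^n$ and $f_t\in\operatorname{range}A$ be bounded sequences on $\mathbb Z$ with
$$\bar d_{t+1}=P_{\mathcal D}(\rho\bar d_t-a_t),\qquad d_{t+1}=P_{\mathcal D}(\rho d_t-a_t-f_t), \tag{6}$$
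$$\big\langle f_t,(k*(d-\bar d))_t\big\rangle>\|f_t\|^2/\gamma. \tag{7}$$
Then $d$ and $\bar d$ are runs of an instance with $\delta L\le\gamma$, $e=0$, and one memoryless device with quadratic losses and matrix $A$. If $\bar d$ is constant, it is the ideal multiplier and $E=0$.

*Proof:* See Appendix B.

## IV. PERFORMANCE ANALYSIS

Assumption 1 holds throughout this section.

**Theorem 1:** (Tracking under linear constraints) For the cones $\mathbb R^n_+$,
$$\Gamma_{\rm tr}=\frac2{2m+1}.$$

(a) If $\gamma(2m+1)<2$, there are $\varepsilon_0>0$ and $C$, depending only on $k,\gamma,r$, such that $\varepsilon\le\varepsilon_0$ and $\delta L\le\gamma$ imply
$$\limsup_{t\to\infty}\|d_t-p_t\|\le(1/\varepsilon+C)\,E. \tag{8}$$

(b) If $\gamma(2m+1)>2$, then for every sufficiently small $\varepsilon$ there is a strictly feasible instance with $n=2$, $\delta L\le\gamma$ and $E=0$ that has a run with $\|d_t-p_t\|=1$ for all $t$.

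*Proof:* See Appendix C.

**Remark 2:** The term $E/\varepsilon$ is attained without any filter. Take $n=1$, no responsive device, $p_t=t\Delta$ and $w_t=-e$. Below the threshold, filtering therefore adds only $O(E)$ to the worst-case error as $\varepsilon\to0$. For the filtered multiplier $y_t$, the bound (8) increases by at most $m\Delta$.

**Theorem 2:** (Conic constraints) For the class of all closed convex cones,
$$\Gamma_{\rm tr}=\Gamma_{\rm fg}=\frac2{(m+1)^2}.$$

(a) If $\gamma(m+1)^2<2$, $\delta L\le\gamma$ and $\varepsilon$ is sufficiently small in terms of $k,\gamma,r$, then (8) holds with $C=1/2$, and any two runs satisfy $\|d_t-\bar d_t\|\to0$.

(b) If $\gamma(m+1)^2>2$, both properties fail for every sufficiently small $\varepsilon$. They fail on an instance with $\mathcal D=\mathcal L$, $\delta L\le\gamma$ and $E=0$. Its only constraint is an apparent-power limit, which is strictly slack along the ideal trajectory.

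*Proof:* See Appendix D.

For linear constraints, tracking and forgetting have different thresholds.

**Theorem 3:** (Forgetting under linear constraints) For the cones $\mathbb R^n_+$ and every filter with $m>0$,
$$\frac1{2m+1}\le\Gamma_{\rm fg}<\frac2{2m+1}.$$

*Proof:* See Appendix E.

**Theorem 4:** (Exact forgetting threshold) For the cones $\mathbb R^n_+$ and the first-order filter with $0<\phi<1$,
$$\Gamma_{\rm fg}=\frac{2(1-\phi^2)}{1+\phi^2+\phi\sqrt{4+\phi^2}}.$$
For every larger $\gamma$ and every sufficiently small $\varepsilon$, some instance with $\delta L\le\gamma$ has two distinct periodic runs.

*Proof:* See Appendix F.

**Remark 3:** The gap is caused by clipping. For $\mathcal D=\mathbb R^n$, the proof of Lemma 4 below applies without positive parts to the difference of two runs, and gives forgetting whenever $\gamma(2m+1)<2$. With clipping and $\Gamma_{\rm fg}<\gamma<\Gamma_{\rm tr}$, all runs obey (8), but the prices can depend on the initialization forever.

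## V. CASE STUDY

### A. Values of the Thresholds

Table I evaluates the formulas for the first-order filter. The first four values of $\phi$ are those tested in [1].

TABLE I. THRESHOLDS FOR $\delta L$

| $\phi$ | Tracking, linear | Forgetting, linear | Conic |
|---|---|---|---|
| 0 | 2 | 2 | 2 |
| 0.1 | 1.6364 | 1.6360 | 1.62 |
| 0.2 | 1.3333 | 1.3315 | 1.28 |
| 0.4 | 0.8571 | 0.8503 | 0.72 |
| 0.8 | 0.2222 | 0.2141 | 0.08 |
| 0.95 | 0.0513 | 0.0487 | 0.005 |

At $\delta=1/L$, the critical coefficient for tracking under linear constraints is $\phi=1/3$. The forgetting threshold is numerically close to the tracking threshold, and their ratio tends to $4(\sqrt5-2)\approx0.944$ as $\phi\to1$. The conic threshold is far smaller under heavy smoothing.

These are worst cases over strongly convex losses. A particular feeder may tolerate larger steps.

### B. One PV Inverter Under Passing Clouds

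The PV model of [1] already shows an instability. Take one constraint on active power and one inverter. In sunny slots the inverter responds linearly to the price. In dark slots it has no available power and does not respond. Choose $b_t$ so that the ideal multiplier is a positive constant.

Small errors $X_t=d_t-p_t$ and $Y_t=y_t-p_t$ obey
$$X_{t+1}=\rho X_t-\gamma\mathbf 1_{\{t\text{ sunny}\}}Y_t,\qquad Y_{t+1}=\phi Y_t+(1-\phi)X_{t+1},$$
where $\gamma=\delta L$. For $\gamma=\rho=1$, two sunny slots map $(X,Y)=(1,1)$ to $(0,\phi)$ and then to $(-\phi,2\phi^2-\phi)$. A third gives $X=-2\phi^2$. A dark spell then leaves $X$ fixed while $Y$ approaches it.

As the spell lengthens, one eigenvalue of the period map therefore tends to $-2\phi^2$. If $\phi>1/\sqrt2$, continuity shows that the optimal price is unstable for a long enough spell, small $\varepsilon$, and $\gamma$ slightly below one. The step-size rule of [1, Theorem 2] permits such a $\gamma$.

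## VI. CONCLUSION

For strongly convex losses and small regularization, the worst-case tracking threshold depends on the incentive filter only through its mean lag. Smoothing divides the admissible step size by $2m+1$ under linear constraints and by $(m+1)^2$ under conic constraints. Under linear constraints, forgetting the initial prices requires a strictly smaller step whenever $m>0$.

The exact forgetting threshold for other filters remains open, as do the thresholds when customers use different filters.

## APPENDIX A: PROOF OF LEMMA 1

A tilde denotes the difference between the two responses. For a memoryless device, adding the two optimality conditions gives $-\langle\tilde z,\tilde\alpha\rangle\ge\sigma_i\|\tilde z\|^2$.

For an IAC, (1) shows that $\Omega z_t$ is the projection of $(\eta+K)x_t+\xi_t+h-\alpha_t/(c\Omega)$ onto an interval. Put $u=-\Omega\tilde z_t$, so that $\tilde x_{t+1}=\eta\tilde x_t+u$. Firm nonexpansiveness of the projection gives
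$$-\tilde z_t\tilde\alpha_t\ge cu^2+c(\eta+K)u\tilde x_t.$$
Expanding the squares verifies the identity
$$u\tilde x_t=\frac{\tilde x_{t+1}^2-r^2\tilde x_t^2}{2r}-\frac{u^2}{r+\eta}+\frac{(r-\eta)(\tilde x_{t+1}+r\tilde x_t)^2}{2r(r+\eta)}.$$
The last term is nonnegative. By (2),
$$-\tilde z_t\tilde\alpha_t\ge\sigma_i\tilde z_t^2+\frac{c(\eta+K)}{2r}\big(\tilde x_{t+1}^2-r^2\tilde x_t^2\big).$$

Let $W_t$ be the sum of $\delta c(\eta+K)\tilde x_t^2/(2r)$ over the IACs. Summing over all devices gives
$$\langle f_t,y_t-\bar y_t\rangle\ge\delta\sum_i\sigma_i\|\tilde z_{i,t}\|^2+W_{t+1}-r^2W_t.$$
The definition of $L$ gives $\|f_t\|^2\le\delta^2L\sum_i\sigma_i\|\tilde z_{i,t}\|^2$, and (5) follows. ∎

## APPENDIX B: PROOF OF LEMMA 2

Let $y=k*d$ and $\bar y=k*\bar d$. In slot $t$, put $F=A^{\mathsf T}f_t$ and $Y=A^{\mathsf T}(y_t-\bar y_t)$. Then $\langle F,Y\rangle>\|F\|^2/\gamma$. For small $\theta>0$, the matrix
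$$H_t=\frac{FF^{\mathsf T}}{\langle F,Y\rangle}+\theta\Big(I-\frac{YY^{\mathsf T}}{\|Y\|^2}\Big)$$
satisfies $0\prec H_t\preceq\gamma I$ and $H_tY=F$. Take
$$U_t(z)=\tfrac\delta2z^{\mathsf T}H_t^{-1}z-\langle A^{\mathsf T}\bar y_t,z\rangle,\qquad b_t=a_t/\delta,$$
with a large fixed ball as the feasible set.

The loss is $(\delta/\gamma)$-strongly convex, so $\delta L\le\gamma$. The responses to $\bar y_t$ and $y_t$ are $0$ and $-F/\delta$. Hence (3) reduces to (6). A constant $\bar d$ satisfies (4). If $\mathcal D=\mathbb R^n_+$ and $A=I$, a large ball also gives strict feasibility. ∎

## APPENDIX C: PROOF OF THEOREM 1

**Lemma 3:** Let $V_t,s_t,\tau_i,B\ge0$, with $s_t$ bounded for $t<0$ and $\sum_{i\ge0}\tau_i\rho^{-i}\le a$. If
$$V_{t+1}\le\rho V_t-as_t+\sum_{i\ge0}\tau_is_{t-i}+B\qquad(t\ge0),$$
then $\limsup_tV_t\le B/\varepsilon$.

*Proof:* Multiply by $\rho^{N-1-t}$ and sum over $0\le t<N$. Each $s_t$ with $t\ge0$ receives a nonpositive total coefficient. The terms with negative indices contribute at most $\rho^{N-1}(a/\varepsilon)\sup_{t<0}s_t$. Thus $V_N\le B/\varepsilon+O(\rho^N)$. ∎

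**Lemma 4:** Let $\gamma(2m+1)<2$. Suppose that $d_t,p_t,\ell_t\in\mathbb R^n_+$ satisfy, for $t\ge0$,
$$d_{t+1}=[\rho d_t+\varepsilon p_t-f_t-\ell_t+\delta w_t]_+,\qquad\langle\ell_t,p_t\rangle=0. \tag{9}$$
Suppose also that the history of $d$ is bounded and nonnegative, $\|p_{t+1}-p_t\|\le\Delta$, $\|w_t\|\le e$, and (5) holds with $y=k*d$ and $\bar y=p$. Then (8) holds for $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ and $C$ depending only on $k,\gamma,r$.

*Proof:* We use one virtual iterate for each lag. Virtual iterates are standard without constraints [11]. Here we remove the slack $\ell_t$ from them and use the order structure of the orthant.

For $t<0$, set $p_t=p_0$, $\ell_t=w_t=0$ and $f_t=\rho d_t+\varepsilon p_t-d_{t+1}$. These $f_t$ are bounded, and (9) now holds on all of $\mathbb Z$.

*Step 1: comparison.* Define
$$\Phi_t(x)=[\rho x+\varepsilon p_t-f_t+\delta w_t]_+,$$
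$$\zeta_t^j=\Phi_{t-1}\circ\cdots\circ\Phi_{t-j}(d_{t-j}),\qquad q_t^j=\zeta_t^j-p_{t-j},$$
with $\zeta_t^0=d_t$. By (9), $d_{t-j+1}\le\Phi_{t-j}(d_{t-j})$, with equality in every coordinate where $p_{t-j}$ is positive.

Each $\Phi_s$ acts coordinatewise and is nondecreasing. Hence $0\le\zeta_{t+1}^j\le\zeta_{t+1}^{j+1}$, with equality in those same coordinates. In the other coordinates $p_{t-j}$ vanishes. Therefore $\|\zeta_{t+1}^j-p_{t-j}\|\le\|q_{t+1}^{j+1}\|$, and
$$\|q_{t+1}^j\|\le\|q_{t+1}^{j+1}\|+\Delta. \tag{10}$$
Since $\zeta_{t+1}^{j+1}=\Phi_t(\zeta_t^j)$, nonexpansiveness of $[\cdot]_+$ gives
$$\|q_{t+1}^j\|\le\|\rho q_t^j-f_t\|+(1+\varepsilon j)E.$$
Squaring and using $(a+b)^2\le a^2/\rho+b^2/\varepsilon$,
$$\|q_{t+1}^j\|^2\le\rho\|q_t^j\|^2-2\langle f_t,q_t^j\rangle+\frac{\|f_t\|^2}\rho+\frac{(1+\varepsilon j)^2E^2}\varepsilon. \tag{11}$$

*Step 2: relation to the delayed multiplier.* If $x\ge0$, then $\rho x+\varepsilon p_t\ge0$. So for $t-j\le s<t$,
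$$\|\Phi_s(x)-p_t-\rho(x-p_t)\|\le\|f_s\|+\delta e+\varepsilon j\Delta.$$
Apply this $j$ times and use $\|p_t-p_{t-j}\|\le j\Delta$ to get
$$\|q_t^j-\rho^j(d_{t-j}-p_t)\|\le\sum_{i=1}^j\|f_{t-i}\|+j(1+\varepsilon j)E. \tag{12}$$

*Step 3: averaging over lags.* Put $\kappa_j=k_j\rho^{-j}$, and $\tau_i=\sum_{j\ge i}\kappa_j$ for $i\ge1$. Because $k$ decays exponentially, as $\varepsilon\to0$,
$$\sum_j\kappa_j(1+\varepsilon j)^2=1+O(\varepsilon),\qquad \sum_{i\ge1}\tau_i\le\sum_{i\ge1}\tau_i\rho^{-i}=m+O(\varepsilon).$$
By (12),
$$\Big\|\sum_j\kappa_jq_t^j-(y_t-p_t)\Big\|\le\sum_{i\ge1}\tau_i\|f_{t-i}\|+O(E).$$

Let $V_t=\sum_j\kappa_j\|q_t^j\|^2+2W_t$. It is finite by (12). Take $\varepsilon$ small enough that $r^2\le\rho$. Sum (11) with weights $\kappa_j$ and add twice (5). The terms $\langle f_t,y_t-p_t\rangle$ cancel. Using $2\|f_t\|\|f_{t-i}\|\le\|f_t\|^2+\|f_{t-i}\|^2$,
$$\begin{aligned}V_{t+1}\le{}&\rho V_t-\Big(\frac2\gamma-1-m-O(\varepsilon)\Big)\|f_t\|^2+\sum_{i\ge1}\tau_i\|f_{t-i}\|^2\\&+O(E)\|f_t\|+\big(1/\varepsilon+O(1)\big)E^2.\end{aligned}$$

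Put $\chi=2/\gamma-1-2m>0$, and bound $O(E)\|f_t\|$ by $\frac\chi2\|f_t\|^2+O(E^2)$. For small $\varepsilon$, Lemma 3 applies with $s_t=\|f_t\|^2$, $\tau_0=0$ and $a=m+\chi/4$. It gives
$$\limsup_tV_t\le\big(\varepsilon^{-2}+O(\varepsilon^{-1})\big)E^2.$$
Iterating (10) gives $\|d_t-p_t\|\le\|q_t^j\|+j\Delta$. Averaging with weights $k_j$ gives $\|d_t-p_t\|\le\sqrt{V_t}+m\Delta$, which proves (8). ∎

*Part (a).* Apply Lemma 1 to the run and the ideal trajectory, and put $\ell_t=\varepsilon p_t-\delta g_t(z_t^*)$. Equation (4) reads $p_t=[p_t-\ell_t]_+$, so $\ell_t\ge0$ and $\langle\ell_t,p_t\rangle=0$. Then (3) is (9), and Lemma 4 applies.

*Part (b).* In $\mathbb R^2=\mathbb C$, take $p=(2,2)$ and
$$\bar d_t=p,\qquad d_t=p+\mathrm e^{\mathrm i\omega t},\qquad a_t=-\varepsilon p,\qquad f_t=(\rho-\mathrm e^{\mathrm i\omega})\mathrm e^{\mathrm i\omega t}.$$
These satisfy (6), and neither side of (7) depends on $t$. At $\rho=1$, the left side of (7) is
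$$\sum_jk_j\big(\cos j\omega-\cos(j+1)\omega\big)=(m+\tfrac12)\omega^2+O(\omega^4),$$
and the right side is $\omega^2/\gamma+O(\omega^4)$. So (7) holds for some small $\omega>0$, and it persists for small $\varepsilon$. Apply Lemma 2 with $A=I$. ∎

## APPENDIX D: PROOF OF THEOREM 2

*Part (a).* As in [12], we charge the lag to the squared increments. Take $f_t$ and $W_t$ from Lemma 1 for the run and the ideal trajectory. Put
$$X_t=d_t-p_t,\qquad\hat X=d_{t+1}-p_t,\qquad v_t=d_{t+1}-d_t=\hat X-X_t.$$
Firm nonexpansiveness, applied to (3) and (4), gives $\|\hat X\|^2\le\langle\hat X,\rho X_t-f_t+\delta w_t\rangle$. Hence
$$(1+\varepsilon)\|\hat X\|^2\le\rho\|X_t\|^2-\rho\|v_t\|^2-2\langle f_t,\hat X\rangle+2\delta e\|\hat X\|.$$
Since $\|X_{t+1}\|\le\|\hat X\|+\Delta$ and $2E\|\hat X\|-\varepsilon\|\hat X\|^2\le E^2/\varepsilon$,
$$\|X_{t+1}\|^2\le\rho\|X_t\|^2-\rho\|v_t\|^2-2\langle f_t,\hat X\rangle+(1/\varepsilon+1)E^2.$$
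Also $\hat X=(y_t-p_t)+\sum_{i\ge0}T_iv_{t-i}$. The inequalities of Young and Jensen give
$$-2\langle f_t,\hat X\rangle\le-2\langle f_t,y_t-p_t\rangle+\frac2\gamma\|f_t\|^2+\frac{\gamma(m+1)}2\sum_{i\ge0}T_i\|v_{t-i}\|^2.$$

For small $\varepsilon$, we have $r^2\le\rho$ and $\frac\gamma2(m+1)\sum_iT_i\rho^{-i}\le\rho$. Add twice (5) and apply Lemma 3 with $V_t=\|X_t\|^2+2W_t$, $s_t=\|v_t\|^2$ and $a=\rho$. This gives $\limsup\|X_t\|^2\le(\varepsilon^{-2}+\varepsilon^{-1})E^2$, which implies (8) with $C=1/2$.

For two runs, repeat the computation with $X_t=d_t-\bar d_t$, $\hat X=X_{t+1}$, $v_t=X_{t+1}-X_t$ and $E=0$, and with $y_t-\bar y_t$ in place of $y_t-p_t$.

*Part (b).* Choose $\gamma'<\gamma$ with $\gamma'(m+1)^2>2$. For small $\omega>0$, put
$$\hat k=\sum_jk_j\mathrm e^{-\mathrm i\omega(j+1)},\qquad F=\tfrac{\gamma'}2\big(\hat k-|\hat k|\big)\ne0,\qquad u_t=\mathrm e^{\mathrm i\omega t}.$$
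Take $\bar d_t=0$, $d_t=(1,u_t)$ and $f_t=(0,Fu_{t+1})$. Then $y_t=(1,\hat ku_{t+1})$, and
$$\langle f_t,y_t\rangle=\tfrac{\gamma'}2|\hat k|\big(|\hat k|-\operatorname{Re}\hat k\big)=|F|^2/\gamma'.$$
This proves (7).

Put $\vartheta=\rho\,\mathrm e^{-\mathrm i\omega}-1-F$. Since $\hat k=1-\mathrm i(m+1)\omega+O(\omega^2)$, at $\rho=1$ we have
$$\operatorname{Re}\vartheta=\Big(\frac{\gamma'(m+1)^2}4-\frac12\Big)\omega^2+O(\omega^3).$$
Fix $\omega$ small enough that this is positive. Then $\operatorname{Re}\vartheta>\varepsilon$ for all small $\varepsilon$. Define
$$a_t=\big(\lambda-\varepsilon,\ (\vartheta-\lambda)u_{t+1}\big).$$
As $\lambda\to\infty$, $|\vartheta-\lambda|=\lambda-\operatorname{Re}\vartheta+O(1/\lambda)$. So for large $\lambda$, $a_t$ lies in the interior of the self-dual cone $\mathcal L$, and $P_{\mathcal L}(-a_t)=0$. Moreover,
$$\rho d_t-a_t-f_t=d_{t+1}-\lambda(1,-u_{t+1}).$$
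This projects to $d_{t+1}$, because $(1,-u_{t+1})$ lies in $\mathcal L$ and is orthogonal to $d_{t+1}$. Thus (6) holds.

Apply Lemma 2 with $Az=(0,z)$. The resulting constraint is
$$\big|z-(\vartheta-\lambda)u_{t+1}/\delta\big|\le(\lambda-\varepsilon)/\delta.$$
It is a fixed limit on the modulus of the net complex power, and it is strictly slack at $z_t^*=0$. We have $p_t=0$ and $E=0$, while $\|d_t\|=\sqrt2$ for all $t$. ∎

## APPENDIX E: PROOF OF THEOREM 3

*Sufficiency.* The difference $X_t=d_t-\bar d_t$ of two runs satisfies
$$X_{t+1}=\Theta_t(\rho X_t-f_t), \tag{13}$$
where $\Theta_t$ is diagonal with entries in $[0,1]$. Put $d_t'=([X_t]_+,[-X_t]_+)$ and $f_t'=(f_t,-f_t)$. Then $0\le d'_{t+1}\le[\rho d_t'-f_t']_+$. So $d'$ and $f'$ satisfy (9) with $p_t=w_t=0$ and some $\ell_t\ge0$.

Also $\langle f_t',(k*d')_t\rangle=\langle f_t,(k*X)_t\rangle$ and $\|f_t'\|^2=2\|f_t\|^2$. Hence they satisfy (5) with $2\gamma$ in place of $\gamma$. If $\gamma(2m+1)<1$, Lemma 4 gives $X_t\to0$.

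*Necessity.* The next lemma combines time shifts of one signal, an idea familiar from the S-procedure [16].

**Lemma 5:** Let $X,F$ be real $N$-periodic sequences with $X_0=0$ and $X_{t+1}=X_t-F_t$ whenever $N\nmid t+1$. Put $Y=k*X$. Suppose that, summing over one period,
$$\sum_tF_tY_t>\frac1\gamma\sum_tF_t^2. \tag{14}$$
Then for every sufficiently small $\varepsilon$, some instance with $\mathcal D=\mathbb R^N_+$ and $\delta L\le\gamma$ has two distinct periodic runs.

*Proof:* Put $f_t=F_t-\varepsilon X_t$. Inequality (14) persists with $f$ in place of $F$ for small $\varepsilon$. Fix $M>\max|X_t|$. Let $\bar d_t=0$ when $N\mid t$ and $\bar d_t=M$ otherwise, and let $d_t=\bar d_t+X_t\ge0$.

When $N\nmid t+1$, set $a_t=\rho\bar d_t-\bar d_{t+1}$. Otherwise let $a_t$ be a constant large enough to clip both updates to zero. These scalar sequences satisfy (6).

Now stack their $N$ time shifts as the coordinates of a vector. At every $t$, the two sides of (7) are the corresponding sums over a period. Lemma 2 applies with $A=I$. The runs are distinct because (14) forces $X\not\equiv0$. ∎

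To use the lemma, take the periodic extension of
$$X_t=-\frac N{2\pi}\sin\frac{2\pi t}N+\frac{mt}N\qquad(0\le t<N),$$
and let
$$F_t=\frac N{2\pi}\Big(\sin\frac{2\pi(t+1)}N-\sin\frac{2\pi t}N\Big)-\frac mN.$$
Then $X_t-X_{t+1}=F_t+m\mathbf 1_{\{N\mid t+1\}}$. Telescoping over one period gives $\sum F_tX_t=\frac12\sum F_t^2-m^2/2$. Since $Y_t-X_t=\sum_{i\ge1}T_i(X_{t-i}-X_{t-i+1})$,
$$\sum_tF_t(Y_t-X_t)=\sum_{i\ge1}T_i\Big(\sum_tF_tF_{t-i}+mF_{i-1}\Big).$$

We have $|F_{t+1}-F_t|\le2\pi/N$, so $\sum_tF_tF_{t-i}=\sum_tF_t^2-O(i^2/N)$. Also $|F_t|\le1+m$, and $F_{i-1}\to1$ for each fixed $i$ as $N\to\infty$. Therefore
$$\sum_tF_tY_t=(m+\tfrac12)\sum_tF_t^2+\frac{m^2}2+o(1).$$
Since $m>0$, for a large fixed $N$ inequality (14) holds with some $\gamma<2/(2m+1)$. ∎

## APPENDIX F: PROOF OF THEOREM 4

*Step 1: constants.* Put
$$\nu=1-\phi^2,\qquad\mu=\frac{1+\phi^2+\phi\sqrt{4+\phi^2}}{2\nu},\qquad\beta_\pm=\frac{2\pm\phi^2+\phi\sqrt{4+\phi^2}}4.$$
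We must show that $\Gamma_{\rm fg}=1/\mu$. Direct computation gives
$$\beta_++\beta_-=\nu(\mu+\tfrac12),\qquad\beta_+\beta_-=\frac{\nu\mu}2,\qquad\beta_+>\beta_-=1-\frac1{4\beta_+}>\frac12. \tag{15}$$
The first two identities say that $\beta_\pm$ are the roots of
$$(\beta-\nu/2)(\mu-\beta)=\mu\phi^2\beta. \tag{16}$$
Since $\mu>\nu/2$ and the right side is positive, both roots lie in $(\nu/2,\mu)$.

Let $\lambda_\pm=\mu\phi/(\mu-\beta_\pm)$. By (15), $\lambda_+\lambda_-=1$, so $\phi<\lambda_-<1$. Completing the square with (16) gives, for all real $u,u'$,
$$\beta_\pm u'^2+\tfrac\nu2u^2-\mu(u'-\phi u)^2=\beta_\pm u^2-(\mu-\beta_\pm)(u'-\lambda_\pm u)^2. \tag{17}$$

Consider one scalar step without clipping:
$$y'=\phi y+(1-\phi)x,\qquad x'=x-F.$$
With $u=x-y$ and $u'=x'-y'$, it becomes $y'=y+(1-\phi)u$ and $u'=\phi u-F$. The function $B(y,u)=y^2/2+yu$ satisfies
$$B(y',u')+Fy'=B(y,u)+\tfrac\nu2u^2. \tag{18}$$

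*Step 2: a piecewise quadratic storage function.* Define
$$R(y,u)=\max\Big\{\beta_-u^2,\ \max_{s\text{ between }0\text{ and }y}\Big(-su-\frac{s^2}{4\beta_+}\Big)\Big\},$$
$$S(y,x)=B(y,x-y)+R(y,x-y).$$
The function $S$ is convex in $x$. Choosing $s=y$ and using (15) gives $S(y,x)\ge(\beta_--\frac12)y^2\ge0$. The first inequality is an equality at $x=0$. There $u=-y$, the inner maximum is attained at $s=y$ because $2\beta_+>1$, and both branches equal $\beta_-y^2$. Hence
$$S(y,\theta x)\le S(y,x)\qquad(0\le\theta\le1). \tag{19}$$

We claim that
$$S(y',x')\le S(y,x)-Fy'+\mu F^2. \tag{20}$$
By (18), this is equivalent to
$$R(y',u')+\tfrac\nu2u^2-\mu(u'-\phi u)^2\le R(y,u). \tag{21}$$
For the branch $\beta_-u'^2$ of $R(y',u')$, (21) follows from (17).

For the other branch, assume by symmetry that $y'\ge0$, and fix $s'\in[0,y']$. Maximize the left side of (21) over $u'$. By (16), $\frac1{4\beta_+}-\frac1{4\mu}=\frac{\phi^2}{4\beta_+-2\nu}$, so the maximum is
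$$J=-\phi s'u-\frac{\phi^2s'^2}{4\beta_+-2\nu}+\frac\nu2u^2.$$

If $u\ge0$, then $J\le\frac\nu2u^2\le\beta_-u^2\le R(y,u)$.

If $u=-a<0$, then $y=y'+(1-\phi)a>0$. Put $s=\phi s'+\nu a$. Then
$$0\le s\le\phi y+(1-\phi)a\le\max\{y,a\},$$
and
$$J=\beta_+a^2-\frac{(2\beta_+a-s)^2}{4\beta_+-2\nu}\le\beta_+a^2-\frac{(2\beta_+a-s)^2}{4\beta_+}=sa-\frac{s^2}{4\beta_+}.$$
If $s\le y$, the last expression is at most $R(y,u)$ by definition. Otherwise $s\le a$. The expression increases in $s$ on $[0,a]$, so it is at most $(1-\frac1{4\beta_+})a^2=\beta_-u^2$. This proves (20).

*Step 3: sufficiency.* Let $\gamma\mu<\rho$. Let $X$ be the difference of two runs, and put $Y=k*X$. By (13), $X_{t+1}=\rho\Theta_t(X_t-f_t/\rho)$.

Let $V_t$ be $W_t/\rho$ plus the sum of $S(Y_{t-1},X_t)$ over all coordinates. Combining (5), (19) and (20) with $F=f_t/\rho$ gives
$$0\le V_{t+1}\le V_t-\Big(\frac1{\gamma\rho}-\frac\mu{\rho^2}\Big)\|f_t\|^2.$$
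Thus $f_t\to0$. Since $\|X_{t+1}\|\le\rho\|X_t\|+\|f_t\|$, also $X_t\to0$. Every $\gamma<1/\mu$ is therefore forgetting-safe.

*Step 4: necessity.* For $0\le t\le N$, put
$$u_t=-\lambda_-^{\,t}-\frac{\lambda_-^{\,N-t}}{2\beta_+}+o_t.$$
Choose $o_0$ so that $u_0=-1$, and choose $o_1=\dots=o_N$ so that $\sum_{t<N}u_t=0$. Then $o_t=O(1/N)$, so the Euclidean norm of the vector $o$ tends to zero.

Set $Y_{-1}=1$ and, for $0\le t<N$,
$$X_t=Y_{t-1}+u_t,\qquad Y_t=Y_{t-1}+(1-\phi)u_t,\qquad F_t=\phi u_t-u_{t+1}.$$
Then $X_0=0$, $Y_{N-1}=1$, and $X_{t+1}=X_t-F_t$ for $t<N-1$. The periodic extensions satisfy $Y_t=\phi Y_{t-1}+(1-\phi)X_t$, so $Y=k*X$. Summing (18) over one period gives
$$\sum_t(F_tY_t-\mu F_t^2)=u_0-u_N+G(u),\qquad G(u)=\sum_{t<N}\Big(\tfrac\nu2u_t^2-\mu(u_{t+1}-\phi u_t)^2\Big).$$

The quadratic form $G$ is tridiagonal with entries bounded uniformly in $N$. Hence the correction $o$ and the cross terms between the two geometric sequences contribute amounts that tend to zero.

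By (17), $G(v)=\beta_\pm(v_0^2-v_N^2)$ for a geometric sequence $v$ with ratio $\lambda_\pm$. Our two sequences have ratios $\lambda_-$ and $\lambda_+$. Therefore, by (15),
$$\sum_t(F_tY_t-\mu F_t^2)\longrightarrow-1+\frac1{2\beta_+}+\beta_--\frac1{4\beta_+}=0.$$
Meanwhile $\sum_tF_t^2\ge F_0^2\to(\lambda_--\phi)^2>0$. For every $\gamma>1/\mu$, inequality (14) thus holds for large $N$, and Lemma 5 completes the proof. ∎
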